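# ON THE NUMBER OF BITS PER DIMENSION RESOLVED BY SEMIDEFINITE RELAXATION MIMO DETECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to apply semidefinite relaxation (SDR) to QAM is to write each real symbol as a sum of bits with weights 1, 2, 4, … and to relax the bits. We ask how many bits per real dimension the relaxation can resolve when the linear map from bits to symbols may be designed. A bit vector counts as resolved if it is the unique optimum in the absence of noise. For the box relaxation and typical bit vectors, the answer is two, whatever the weights. We show that if the bits have independent real Gaussian signatures, then the SDR threshold, optimized over deterministic weights, is exactly three. Below three, two weight levels suffice with exponentially high probability, and the solution is stable under noise. Above three, every choice of weights fails, and equal weights already fail at 8/3. For arbitrary linear maps we prove an upper bound of four. Whether any map exceeds three remains open.

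**Index Terms**— MIMO Detection, Semidefinite Relaxation, Linear Modulation, Overloaded Systems, Phase Transition

## 1. INTRODUCTION

The SDR detector of Mao et al. [12] turns a $4^q$-QAM system with real channel matrix $\bar H$ into a binary system with matrix $[\bar H\ \ 2\bar H\ \cdots\ 2^{q-1}\bar H]$. So [17] showed that rounding the relaxed bits independently approximates the maximum-likelihood value within a constant factor, with high probability, when the signal-to-noise ratio (SNR) is low. At high SNR a different issue arises. The binary system has more unknowns than equations, so the relaxation may leave the bits undetermined even without noise. Indeed, Ma et al. [10] found in simulations that bitwise rounding fails for 64-QAM and 256-QAM. The binary expansion, however, is only one of many linear maps from bits to symbols. How many bits per dimension could the same relaxation resolve under a better one?

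For the box relaxation this is a classical question. Cover's counting theorem [2] gives a threshold of two bits per dimension for every matrix in general position [4, 11], so rescaling the columns has no effect. Much less is known for SDR. The usual sufficient conditions for tightness (see, e.g., [7, 9]) require full column rank. Jaldén and Ottersten [6] bound the diversity when the excess of bits over dimensions is small, and Abay et al. [1] study iterated SDR for underdetermined binary systems by simulation. We know of no earlier sharp threshold for this relaxation with a proportional excess of bits.

In this paper we show that SDR, unlike the box relaxation, profits from unequal weights. With Gaussian signatures, the best weights give a threshold of exactly three bits per dimension (Theorem 1). The main work is the converse, which allows weights of unbounded dynamic range. It combines a Gaussian width bound valid for every subspace, proved using Lewis' position [8], with a decoupling argument that makes Gordon's theorem [5] applicable. We also show that, for any linear map, SDR in $n$ dimensions resolves no more bit vectors than the box relaxation can in $2n$ dimensions (Theorem 2).

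## 2. PRELIMINARIES

### 2.1. MIMO Detection with a Linear Modulator

A *modulator* is a matrix $G\in\mathbb R^{n\times N}$ that maps a bit vector $x\in\{-1,1\}^N$ to the symbol vector $Gx$. The receiver observes

$$y=\sqrt{\rho/n}\,Hx+v,\qquad H=\bar HG,$$

where $\bar H\in\mathbb R^{m\times n}$ has full column rank, $v$ is the noise and $\rho>0$ is the SNR parameter. The $4^q$-QAM constellation corresponds to $G=[I\ \ 2I\ \cdots\ 2^{q-1}I]$. A *Gaussian modulator* has the form

$$G=n^{-1/2}WD,\qquad D=\operatorname{Diag}(d_1,\dots,d_N),\tag{1}$$

where $W$ has independent standard real Gaussian entries and the *weights* $d_j>0$ are deterministic. The columns of $W$ are the *signatures* of the bits.

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, and $A_J$ for the columns of $A$ indexed by $J$. Throughout, $k=N-n$, and $h$ is a standard Gaussian vector in $\mathbb R^N$ independent of everything else.

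### 2.2. Semidefinite Relaxation and Resolvability

As in [12, 17], the relaxation is

$$\min\{\operatorname{tr}(QX):\operatorname{diag}(X)=\mathbf 1,\ X\succeq0\},\qquad X=\begin{bmatrix}U&u\\u^T&1\end{bmatrix},\tag{2}$$

where $Q=[\sqrt{\rho/n}\,H,\ -y]^T[\sqrt{\rho/n}\,H,\ -y]$. One draw of the rounding procedure in [17] sets bit $j$ to $1$ with probability $(1+u_j)/2$. Its expected number of bit errors is

$$\operatorname{err}(X)=\tfrac12\sum_j(1-x_ju_j).$$

**Definition 1** *Let $\hat x=(x,1)$. An* alias *of $x$ is a feasible $X\ne\hat x\hat x^T$ with $Gu=Gx$ and $GUG^T=Gxx^TG^T$. We call $x$* resolvable *if it has no alias.*

An alias has the same objective value as $\hat x\hat x^T$ for every channel and every received vector. To describe aliases, we use the variables of [6]:

$$e=u-x,\qquad Y=U-uu^T+ee^T.$$

By the Schur complement, $X$ is feasible if and only if

$$Y\succeq ee^T,\qquad \operatorname{diag}(Y)=-2\,x\circ e.\tag{3}$$

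It is an alias if and only if, in addition, $Y\neq0$ and $GY=0$. Moreover, $\operatorname{err}(X)=\operatorname{tr}(Y)/4$ and

$$\operatorname{tr}(QX)=\frac\rho n\operatorname{tr}(HYH^T)-2\sqrt{\rho/n}\,v^THe+\|v\|^2.\tag{4}$$

Thus $x$ is resolvable exactly when $\hat x\hat x^T$ is the unique optimum of (2) for $v=0$. Padding $(e,Y)$ with zeros shows that an alias of $x_J$ under $G_J$ gives an alias of $x$ under $G$. When proving that aliases exist, we may therefore delete columns.

For example, consider QAM, and view $X$ as a Gram matrix of unit vectors. The equations in Definition 1 say that, for each symbol $\bar x_i$, the corresponding vectors form a closed polygon with side lengths $1,2,\dots,2^{q-1},|\bar x_i|$. This polygon is forced to be flat exactly when one side equals the sum of the others, that is, when $|\bar x_i|\in\{1,2^q-1\}$. Hence only a fraction $2^{-n}$ of the 64-QAM bit vectors is resolvable.

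For comparison, $x$ is the only point $u\in[-1,1]^N$ with $Gu=Gx$ if and only if $x\circ G^Tr>0$ for some $r$. If $N\ge n$ and every $n$ columns of $G$ are independent, then the number of such $x$ is [2]

$$R(N,n)=2\sum_{j=0}^{n-1}\binom{N-1}{j}.$$

The fraction $R(N,n)/2^N$ has its threshold at $N=2n$.

## 3. ANALYSIS OF THE SEMIDEFINITE RELAXATION

### 3.1. Certificates

We say that $\lambda\in\mathbb R^N$ is positive (semi)definite on a subspace if the form $\sum_j\lambda_jz_j^2$ is. The following duality is standard in kind (cf. [16]).

**Proposition 1** *Let $K=\ker G$.*

*(a) If $x\circ G^Tr$ is positive definite on $K$ for some $r$, then $x$ is resolvable.*

*(b) If there is no $r\ne0$ for which $x\circ G^Tr$ is positive semidefinite on $K$, then $x$ has an alias.*

**Proof** An alias has $0\ne Y\succeq0$ with range in $K$. By (3), it satisfies $(x\circ G^Tr)^T\operatorname{diag}(Y)=-2r^TGe=0$. This proves (a).

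For (b), the hypothesis implies $K\neq\{0\}$. Consider the convex set of vectors $G(x\circ\operatorname{diag}(Y))$, where $Y\succeq0$ has range exactly $K$. If it missed the origin, separation would give an $r\neq0$ with $x\circ G^Tr$ positive semidefinite on $K$. Hence some such $Y$ has $e:=-\frac12x\circ\operatorname{diag}(Y)\in K$. Since $e$ lies in the range of $Y$, the pair $(te,tY)$ satisfies (3) for small $t>0$ and defines an alias. ∎

The number three first appears in an exact count.

**Proposition 2** *Let $G=[\Gamma\ \ \beta I]$, where $\Gamma\in\mathbb R^{n\times k}$, $k\ge n$, and every $n$ columns of $\Gamma$ are independent. For all sufficiently large $\beta$, exactly $2^nR(k,n)$ bit vectors are resolvable. When $N=3n$, this is half of all bit vectors.*

**Proof** The kernel consists of the vectors $(z,-\Gamma z/\beta)$. On it, the form defined by $x\circ G^Tr$ is

$$\sum_{j=1}^kx_j(\Gamma^Tr)_jz_j^2+\frac1\beta\sum_{i=1}^nx_{k+i}\,r_i(\Gamma z)_i^2.$$

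If some $r$ makes all coefficients in the first sum positive, then Proposition 1(a) applies for large $\beta$. This happens for $R(k,n)$ choices of $(x_1,\dots,x_k)$, whatever the other $n$ bits are.

Otherwise, every unit $r$ makes some coefficient negative. Indeed, at most $n-1$ coefficients vanish, and these could be made positive by perturbing $r$. By compactness, the smallest coefficient is bounded above by a negative constant. Proposition 1(b) then applies for large $\beta$. ∎

Thus $n$ strong bits can be added to the $2n$ that the box relaxation handles. Next we show that a weight ratio independent of $n$ suffices.

### 3.2. Rates Below Three

We use two standard results. The first is Gordon's comparison inequality combined with Gaussian concentration.

**Fact 1** ([5]) *Let $A$ be a $p\times N$ standard Gaussian matrix, $S$ a nonempty compact set of unit vectors, $b\in\mathbb R^N$ and $t>0$. With probability at least $1-e^{-t^2/2}$,*

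$$\min_{w\in S}\big(\|Aw\|-b^Tw\big)\ge\sqrt{p-1}-\mathbb E\max_{w\in S}(h+b)^Tw-t.$$

**Fact 2** ([3, Theorem II.13]) *For $p\ge l$, all singular values of a $p\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.*

**Proposition 3** *For each $\epsilon\in(0,1)$ there are $\beta,c,C>0$ with the following property. If $N\le(3-\epsilon)n$, then there are weights in $\{1,\beta\}$ such that, for each fixed $x$, with probability at least $1-Ce^{-cn}$, every pair $(e,Y)$ satisfying (3) obeys*

$$\operatorname{tr}(Y)\le C\sqrt n\,\Delta+\Delta^2,\qquad\text{where }\Delta=\sqrt{\operatorname{tr}(GYG^T)}.\tag{5}$$

**Proof** Give weight $\beta$ to a set $J_1$ of $\min\{N,\lceil(1-\epsilon/2)n\rceil\}$ bits, and weight $1$ to the remaining set $J_0$. Then $|J_0|\le(2-\epsilon/2)n$. Let $b_j=\kappa$ on $J_0$ and $b_j=-L$ on $J_1$. Since $\mathbb E(h_1)_+^2=1/2$, we can choose $\kappa>0$ small and $L>0$ large, depending only on $\epsilon$, so that

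$$\mathbb E\|(h+b)_+\|^2\le(1-\epsilon/8)n.$$

Apply Fact 1 to $A=W\operatorname{Diag}(x)$ and the set of nonnegative unit vectors. With probability at least $1-Ce^{-cn}$, we have $\|Aw\|\ge b^Tw$ for all $w\ge0$. The minimax theorem, applied to $w^T(A^Tr-b)$ on the simplex and the unit ball, then gives an $r$ with

$$\|r\|\le1,\qquad x\circ W^Tr\ge b.$$

By Fact 2, we may also assume that $\|W_{J_0}\|\le3\sqrt n$ and $\sigma_{\min}(W_{J_1})\ge\epsilon\sqrt n/8$.

Split $z\in\mathbb R^N$ into parts $z_0,z_1$ indexed by $J_0,J_1$. Then $(\beta\epsilon/8)\|z_1\|\le\|Gz\|+3\|z_0\|$. With $\beta=2304(L+\kappa)/(\kappa\epsilon^2)$, this yields

$$\beta(L+\kappa)\|z_1\|^2\le\frac\kappa{18}\|Gz\|^2+\frac\kappa2\|z_0\|^2.$$

Hence $\lambda=\sqrt n\,x\circ G^Tr$ satisfies, for every $z$,

$$\sum_j\lambda_jz_j^2\ge\kappa\|z_0\|^2-\beta L\|z_1\|^2\ge\frac\kappa2\big(\|z\|^2-\|Gz\|^2\big).$$

Summing over an eigendecomposition of $Y$ and using (3), we obtain

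$$\frac\kappa2\big(\operatorname{tr}(Y)-\Delta^2\big)\le\lambda^T\operatorname{diag}(Y)=-2\sqrt n\,r^TGe\le2\sqrt n\,\Delta.\qquad∎$$

### 3.3. Rates Above Three

For $A\in\mathbb R^{n\times N}$, put $\mathcal E(A)=\ker(AD^{1/2})$. Under (1), the substitution $\xi=D^{1/2}z$ shows that $x\circ G^Tr$ is positive semidefinite on $\ker G$ if and only if $x\circ W^Tr$ is positive semidefinite on $\mathcal E(W)$. We first bound the size of the set of such vectors, allowing a few negative eigenvalues.

**Definition 2** *For a subspace $\mathcal E\subset\mathbb R^N$ and $s\ge0$, let $\mathcal C_s(\mathcal E)$ be the closed cone of all $\mu$ for which the form $\sum_j\mu_j\xi_j^2$ on $\mathcal E$ has at most $s$ negative eigenvalues. Its Gaussian width is*

$$\omega_s(\mathcal E)=\mathbb E_h\max\{h^T\mu:\mu\in\mathcal C_s(\mathcal E),\ \|\mu\|\le1\}.$$

**Proposition 4** *Every $k$-dimensional subspace $\mathcal E\subset\mathbb R^N$ satisfies*

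$$\omega_s(\mathcal E)^2\le N-\frac k2+\sqrt{3ks}.$$

**Proof** Write $\mathcal E=\{(a_j^Tz)_{j\le N}:z\in\mathbb R^k\}$, where the $a_j$ span $\mathbb R^k$. We put these vectors in Lewis' position for the exponent four [8]. The function $\frac14\sum_j\|Ba_j\|^4-\log|\det B|$ attains its minimum over invertible $B$. After replacing $a_j$ by $Ba_j$ for a minimizer $B$, the first-order condition reads

$$\sum_j\|a_j\|^2a_ja_j^T=I.\tag{6}$$

Let $\Phi(\mu)=\sum_j\mu_ja_ja_j^T$. For symmetric $Z$, (6) gives

$$\sum_j(a_j^TZa_j)^2\le\sum_j\|a_j\|^2\|Za_j\|^2=\|Z\|_F^2.$$

Thus the adjoint of $\Phi$ is a contraction, and so $\|\Phi(\mu)\|_F\le\|\mu\|$.

Let $M=\Phi(h)$ have eigenvalues $\theta_1\le\dots\le\theta_k$. By (6) and the Gaussian moment formula,

$$\mathbb E\operatorname{tr}(M^2)=k,\qquad \mathbb E\operatorname{tr}(M^4)=2k+\sum_{i,j}(a_i^Ta_j)^4\le3k.$$

The last step uses $(a_i^Ta_j)^4\le\|a_i\|^2\|a_j\|^2(a_i^Ta_j)^2$. Since $M$ and $-M$ have the same law, $\mathbb E\sum_i\min\{\theta_i,0\}^2=k/2$.

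If $\mu\in\mathcal C_s(\mathcal E)$, then $\Phi(\mu)$ has at most $s$ negative eigenvalues. The Hoffman–Wielandt and Cauchy–Schwarz inequalities give

$$\|h-\mu\|^2\ge\|M-\Phi(\mu)\|_F^2\ge\sum_{i>s}\min\{\theta_i,0\}^2\ge\sum_i\min\{\theta_i,0\}^2-\sqrt{s\operatorname{tr}(M^4)}.$$

Hence $\mathbb E\operatorname{dist}^2(h,\mathcal C_s(\mathcal E))\ge k/2-\sqrt{3ks}$. Since $\mathcal C_s(\mathcal E)$ is a cone, the square of the maximum in Definition 2 is at most $\|h\|^2-\operatorname{dist}^2(h,\mathcal C_s(\mathcal E))$. Jensen's inequality completes the proof. ∎

We cannot yet apply Fact 1, because the vectors $x\circ W^Tr$ and the subspace $\mathcal E(W)$ come from the same matrix. We will replace the subspace by an independent copy, using the following form of Gaussian concentration.

**Fact 3** ([14]) *If two Borel sets are at Euclidean distance at least $t$, then the product of their standard Gaussian measures is at most $e^{-t^2/4}$.*

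**Proposition 5** *For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $2n\le N\le5n$, let the weights be arbitrary, and let $W'$ be an independent copy of $W$. With probability at least $1-Ce^{-cn}$, every unit vector in $\mathcal C_0(\mathcal E(W))$ is within distance $\delta$ of $\mathcal C_{\delta N}(\mathcal E(W'))$.*

**Proof** Put $\alpha=\delta^4/4096$ and $\tau=\alpha^3/112$. We may assume $n\ge1/\alpha$. Let $J$ index the $\lfloor(1-\alpha)n\rfloor$ largest weights, and let $d_*$ be the smallest of these. Call $A\in\mathbb R^{n\times N}$ *regular* if

$$\operatorname{rank}A=n,\qquad\|A\|\le3\sqrt N,\qquad\sigma_{\min}(A_J)\ge\alpha\sqrt n/4.$$

By Fact 2, both $W$ and $W'$ are regular with probability at least $1-Ce^{-cn}$.

*Step 1: nearby matrices have nearby kernels, whatever the weights.* Let $A$ and $A'=A+B$ be regular, with $\|B\|_F\le\tau\sqrt\alpha\,n$. Let $P$ and $P'$ be the orthogonal projectors onto $\mathcal E(A)$ and $\mathcal E(A')$. We claim that

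$$\|P-P'\|_F^2\le8\alpha n.\tag{7}$$

At most $\alpha n$ singular values of $B$ exceed $\tau\sqrt n$. Hence the range of $A_J$ contains a subspace of dimension at least $(1-2\alpha)n-1$ on which $\|B^Tr\|\le\tau\sqrt n\|r\|$. For $r$ in this subspace, set

$$r'=r-A'_J\big((A'_J)^TA'_J\big)^{-1}B_J^Tr.$$

Then $(A'_J)^Tr'=A_J^Tr$ and $\|r'-r\|\le4\tau\|r\|/\alpha$. The vector

$$(A')^Tr'-A^Tr=B^Tr+(A')^T(r'-r)$$

therefore vanishes on $J$ and has norm at most $28\tau\sqrt n\|r\|/\alpha$. The weights outside $J$ are at most $d_*$, so

$$\big\|D^{1/2}\big((A')^Tr'-A^Tr\big)\big\|\le\frac{28\tau}{\alpha}\sqrt{d_*n}\,\|r\|.$$

On the other hand, since $r$ lies in the range of $A_J$,

$$\|D^{1/2}A^Tr\|\ge\sqrt{d_*}\,\|A_J^Tr\|\ge\frac\alpha4\sqrt{d_*n}\,\|r\|.$$

The ratio of these two bounds is $\alpha$. Now $\mathcal E(A)^\perp$ is the $n$-dimensional range of $D^{1/2}A^T$, and likewise for $A'$. Thus $\|P'\xi\|\le\alpha\|\xi\|$ on a subspace of $\mathcal E(A)^\perp$ of codimension at most $2\alpha n+1$. As $P$ and $P'$ have equal rank,

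$$\|P-P'\|_F^2=2\|P'(I-P)\|_F^2\le2(2\alpha n+1+\alpha^2n)\le8\alpha n.$$

*Step 2: positivity nearly transfers.* Keep $A,A'$ as in Step 1, and let $\nu\in\mathcal C_0(\mathcal E(A))$ satisfy $\|\nu\|\le2\sqrt N$. We claim that

$$\nu+\tfrac\delta2\mathbf 1\in\mathcal C_{\delta N}(\mathcal E(A')).\tag{8}$$

Write $\Lambda=\operatorname{Diag}(\nu)=\Lambda_0+\Lambda_1$, where $\Lambda_1$ contains the entries of modulus above $4/\sqrt\delta$. There are at most $\delta N/4$ of them. We have

$$P'\Lambda P'=P\Lambda P+(P'\Lambda_0P'-P\Lambda_0P)+(P'\Lambda_1P'-P\Lambda_1P).$$

The first term is positive semidefinite, and the third has rank at most $\delta N/2$. By (7), the second has squared Frobenius norm at most $512\alpha n/\delta$. It therefore has at most $2048\alpha n/\delta^3\le\delta N/2$ eigenvalues below $-\delta/2$. Hence $P'\Lambda P'+\frac\delta2I$ has at most $\delta N$ negative eigenvalues, which gives (8).

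*Step 3: a union bound.* Fix $\nu$ with $\|\nu\|\le2\sqrt N$. Consider the set of regular $A$ with $\nu\in\mathcal C_0(\mathcal E(A))$, and the set of regular $A'$ violating (8). By Step 2, these sets are at Frobenius distance at least $\tau\sqrt\alpha\,n$. By independence and Fact 3, the probability that $W$ lies in the first and $W'$ in the second is at most $\exp(-\tau^2\alpha n^2/4)$.

A volume comparison shows that at most $(25/\delta)^N$ points of $\frac\delta2\mathbb Z^N$ have norm at most $2\sqrt N$. So, with probability at least $1-Ce^{-cn}$, (8) holds with $A'=W'$ for every such point in $\mathcal C_0(\mathcal E(W))$.

Given a unit vector $\mu\in\mathcal C_0(\mathcal E(W))$, round each entry of $\sqrt N\mu$ upward to obtain a grid point $\nu$. Then $\|\nu\|\le2\sqrt N$, and $\nu\in\mathcal C_0(\mathcal E(W))$ because increasing entries preserves positivity. Finally, $\|\nu+\frac\delta2\mathbf 1-\sqrt N\mu\|\le\delta\sqrt N$. ∎

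**Proposition 6** *Let $\delta\in(0,1)$ and $2n\le N\le5n$. For every Gaussian modulator and every fixed $x$,*

$$\Pr(x\text{ is resolvable})\le\Pr\Big(\omega_{\delta N}(\mathcal E(W))>\sqrt k-3\delta\sqrt N\Big)+Ce^{-cn},$$

*where $c,C>0$ depend only on $\delta$.*

**Proof** We may assume $\delta\sqrt N>1$. Condition on an independent copy $W'$ with $\omega_{\delta N}(\mathcal E(W'))\le\sqrt k-3\delta\sqrt N$. Let $S$ be the set of unit vectors within distance $\delta$ of $\mathcal C_{\delta N}(\mathcal E(W'))$. A nearest point of a closed cone to a unit vector has norm at most one, so

$$\mathbb E\max_{\mu\in S}h^T\mu\le\sqrt k-2\delta\sqrt N.$$

The subspace $V=\{x\circ W^Tr:r\in\mathbb R^n\}$ is independent of $W'$ and has the law of the kernel of a $k\times N$ standard Gaussian matrix. By Fact 1 with $b=0$ and $t=\delta\sqrt N$, it misses $S$ with probability at least $1-e^{-\delta^2N/2}$.

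If the event of Proposition 5 also occurs, then $V\cap\mathcal C_0(\mathcal E(W))=\{0\}$. Since $W^T$ is almost surely injective, Proposition 1(b) gives an alias. ∎

These propositions combine to give the threshold.

**Theorem 1** *Let $\epsilon\in(0,1)$, let $G$ be a Gaussian modulator, and fix $x\in\{-1,1\}^N$. There are $\beta,c,C>0$, depending only on $\epsilon$, such that the following hold.*

*(a) If $N\le(3-\epsilon)n$, then there are weights in $\{1,\beta\}$, independent of $x$, for which $x$ is resolvable with probability at least $1-Ce^{-cn}$. With the same probability, for every $\bar H$ of full column rank, every $v$ and every $\rho>0$, all optimal solutions of (2) satisfy*

$$\operatorname{err}(X)\le\frac{C\,\|v\|}{\sqrt\rho\,\sigma_{\min}(\bar H)}\;n.$$

*(b) If $N\ge(3+\epsilon)n$, then for every choice of weights, $x$ is resolvable with probability at most $Ce^{-cn}$.*

*(c) If the weights are equal and $N\ge8n/3$, then the probability that $x$ is resolvable tends to zero as $n\to\infty$.*

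**Proof** (a) Suppose that (5) holds. An alias would have $\Delta=0$ and hence $Y=0$, so $x$ is resolvable.

For the noise bound we argue as in [6, Lemma 1]. An optimal $X$ has $\operatorname{tr}(QX)\le\|v\|^2$. Together with (4) and $Y\succeq ee^T$, this gives $(\rho/n)\operatorname{tr}(HYH^T)\le4\|v\|^2$. Thus $\Delta\le2\zeta\sqrt n$, where $\zeta=\|v\|/(\sqrt\rho\,\sigma_{\min}(\bar H))$. The claim follows from (5) if $\zeta\le1$, and from $\operatorname{err}(X)\le N\le3n$ otherwise.

(b) By deleting columns, we may take $N=\lceil(3+\epsilon)n\rceil$. Then

$$k-(N-k/2)=(N-3n)/2\ge\epsilon N/8.$$

With $\delta=\epsilon^2/768$, Proposition 4 gives, almost surely,

$$\omega_{\delta N}(\mathcal E(W))\le\sqrt{k-\epsilon N/16}\le\sqrt k-\epsilon\sqrt N/32\le\sqrt k-3\delta\sqrt N.$$

Now apply Proposition 6.

(c) We may take $N=\lceil8n/3\rceil$. Then $k/N\to5/8$ and $\mathcal E(W)=\ker W$. Let $J=\{j:h_j<-0.31\}$, with indicator vector $\mathbf 1_J$, and put

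$$p=\Pr(h_1<-0.31)=0.37828\ldots,\qquad \varphi=(2\pi)^{-1/2}e^{-0.31^2/2}=0.38022\ldots$$

Then $p>3/8$ and $\mathbb E\|h+\mathbf 1_J\|^2=(1-2\varphi+p)N\le0.618N$.

Let $P_J$ project onto the vectors of $\ker W$ supported on $J$. Given $h$ with $|J|>n$, these vectors form a uniformly random subspace of $\mathbb R^J$ of dimension $|J|-n$. The diagonal entries of $P_J$ on $J$ thus have mean $1-n/|J|$ and variance $O(1/N)$. Put $\theta=(1-3/(8p))^{-1}$ and $w=\theta\operatorname{diag}(P_J)$. Since $|J|/N\to p$ in probability and the entries of $w$ are bounded, $\mathbb E\|w-\mathbf 1_J\|=o(\sqrt N)$.

If $\mu\in\mathcal C_s(\ker W)$ and $\|\mu\|\le1$, then $P_J\operatorname{Diag}(\mu)P_J$ has at most $s$ negative eigenvalues and Frobenius norm at most one. Hence $w^T\mu\ge-\theta\sqrt s$, and so $h^T\mu\le\|h+w\|+\theta\sqrt s$. By Markov's inequality, with probability tending to one over $W$,

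$$\omega_{\delta N}(\ker W)\le\big(\sqrt{0.618}+\delta+\theta\sqrt\delta\big)\sqrt N.$$

As $0.618<5/8$, Proposition 6 with a small fixed $\delta$ finishes the proof. ∎

For the Rayleigh channel of [17] with a fixed ratio $m/n>1$, the quantity $\|v\|/\sigma_{\min}(\bar H)$ is bounded with high probability. Part (a) then gives $O(n/\sqrt\rho)$ expected bit errors per draw, at any fixed rate below that of 64-QAM.

Theorem 1 also covers $N$ BPSK users received on $\tilde m$ antennas in independent complex Rayleigh fading, with powers fixed in advance. Stacking real and imaginary parts gives (1) with $n=2\tilde m$. The noiseless SDR threshold, optimized over the powers, is therefore six users per antenna, against four for the box relaxation.

### 3.4. Arbitrary Modulators

For a general $G$ we replace the probabilistic tools by a form of the Borsuk–Ulam theorem.

**Fact 4** ([13, Proposition 5.3.2]) *If $\Sigma=-\Sigma$ is a $(d-1)$-connected subset of a Euclidean space, then every odd continuous map $\Sigma\to\mathbb R^d$ has a zero.*

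**Theorem 2** *Let $G\in\mathbb R^{n\times N}$ be arbitrary, and let $t\ge1$ be an integer. All but at most $R(N,2n+t-1)$ bit vectors have an alias in which at least $t$ entries of $u$ are zero. In particular, at most $R(N,2n)$ bit vectors are resolvable. This is an exponentially small fraction if $N\ge(4+\epsilon)n$ for a fixed $\epsilon>0$.*

**Proof** First let $N=2n+t$. Let $\Sigma$ be the set of points of $[-1,1]^N$ with at least $t$ coordinates equal to $\pm1$. It is the $2n$-skeleton of the cube and hence is $(2n-1)$-connected. Apply the odd continuous function $\psi(a)=\operatorname{sgn}(a)(1-\sqrt{1-a^2})$ entrywise. By Fact 4, there is a $z\in\Sigma$ with $Gz=0$ and $G\psi(z)=0$.

Let $x_j=\operatorname{sgn}(z_j)$, with an arbitrary sign when $z_j=0$. Put $e=-\psi(z)$ and $Y=ee^T+zz^T$. Then $u_j=x_j+e_j=x_j\sqrt{1-z_j^2}$, which gives (3). Also $GY=0$ and $Y\neq0$. So $x$ has an alias in which at least $t$ entries of $u$ vanish.

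For $N<2n+t$ the bound is trivial. For $N\ge 2n+t$, let $\mathcal F$ be the family of bit vectors with no alias of this kind. The construction above, applied to column submatrices, shows that every set of $2n+t$ coordinates carries a sign pattern that no member of $\mathcal F$ extends. Since $\mathcal F=-\mathcal F$, the members with $x_N=1$ shatter no set of $2n+t-1$ other coordinates. By Sauer's lemma [15], there are at most $\sum_{j\le2n+t-2}\binom{N-1}{j}$ of them. Doubling gives the count, and the last assertion follows from Hoeffding's inequality. ∎

Both converses concern what the relaxation determines by itself. They do not limit detectors that add further steps, such as quantizing $Gu$ to the constellation or cancelling decoded bits.

## 4. CONCLUSION

With Gaussian signatures and the best deterministic weights, semidefinite relaxation resolves typical bit vectors up to a sharp threshold of three bits per real dimension. Equal weights do not attain it. Over all linear modulators, we have shown only that the best rate lies between three and four. Proposition 4 holds for every subspace, so what is missing is a counterpart of Proposition 6 in which only the bits are random.
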